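\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title{A square-root law in the contrast for sketched finite element systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

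\section*{Abstract}

Sketched finite element methods solve a Galerkin system of small dimension $\rho$ for a stream of high-dimensional coefficients. They aim to use little information about each coefficient, collected by a rule prepared offline. We determine how much information is needed. For coefficients of contrast $\kappa$, the worst-case number of randomised, non-adaptive linear measurements required to solve the projected system to a small fixed relative error is $\rho\min\{\sqrt\kappa,\rho\}$. This holds up to logarithms in the upper bound and an arbitrarily small power of $\min\{\sqrt\kappa,\rho\}$ in the lower bound. The upper bound applies to every mesh and basis, is independent of the number of elements, and improves on the order $\rho\kappa$ required by point sampling. The lower bound applies to arbitrary measurements and reconstructions, even for a single load known in advance. In particular, at contrast $\rho^2$ there are models for which no linear sketch is substantially shorter than the list of all entries of the projected matrix. To our knowledge, the strongest previous lower bound was $\rho^{6/5}$.

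\section{Introduction}

In inverse problems, uncertainty quantification and real-time monitoring, the finite element method (FEM) is asked to solve one diffusion problem for a long sequence of coefficients $p$. Galerkin projection on a fixed basis of $\rho$ functions makes each linear system small. The projected matrix $G(p)$, however, still depends on the value of $p$ in every element. If $p$ has no low-dimensional parametrisation, obtaining $G(p)$ becomes the expensive step. We ask how many numbers must be extracted from $p$ when the rule for extracting them is fixed before $p$ is known.

Wu, Kamilis and Polydorides \cite{WKP} view $G(p)$ as the Gram matrix of a fixed tall matrix whose rows are weighted by $p$, and they sample these rows. Leverage score sampling would need only $O(\rho\log\rho)$ rows \cite{DM,AT}, but the scores depend nonlinearly on $p$. They therefore use squared row norms, which are linear in $p$ with coefficients known offline, and study how close the two distributions are. Their sample bound depends on the smallest eigenvalue of $G(p)$. Later work \cite{LWKP,PWN} fixes the distribution altogether by using the leverage scores of a reference matrix. For contrast $\kappa=p_{\max}/p_{\min}$, the matrix Chernoff bound then asks for $O(\rho\kappa\log\rho)$ rows.

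These methods seek the efficiency of leverage scores from an offline rule. We study the general linear rule of this kind: $s$ random linear functionals of $p$, followed by any reconstruction. The class contains oblivious row sampling, empirical interpolation of the coefficient from point values or other functionals \cite{BMNP,MM}, and exact assembly, for which $s=\rho(\rho+1)/2$. Row-norm sampling can be imitated within it by $\ell_1$-samplers \cite{JW}.

The closest results come from graph sketching. Kapralov et al.\ \cite{KLMMS} showed that nearly $\rho$ measurements give a spectral approximation when all weights are zero or one, both for graphs and for rows from a known dictionary. Chen, Khanna and Li \cite{CKL} observed that general weights are harder, because that method sees their squares. For Laplacians of weighted graphs on $\rho$ vertices they obtained a sketch of size $\rho^{6/5}$ up to logarithms, and a lower bound $\rho^{21/20-o(1)}$ for a restricted class of sketches. Chen, Chen and Yang \cite{CCY} recently proved the matching bound $\Omega(\rho^{6/5})$ for all linear sketches, with nonzero weights of ratio $O(\rho^5)$. These results leave open the exponent for general Gram matrices and the dependence on the contrast.

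We settle both questions: the answer is $\rho\min\{\sqrt\kappa,\rho\}$. For the upper bound we combine the heavy-hitter method of \cite{KLMMS}, iterative refinement \cite{LMP} and precision sampling \cite{AKO} with the observation that sampled rows of weight below about $\sqrt\kappa$ can be read directly. Most of the work is in the lower bound. As in \cite{CKL}, we hide one important weight behind fluctuations of larger ones. Graphs cannot give a quadratic bound, so we use the incidence matrix of cubic curves over a finite field, known from compressed sensing \cite{DeV}. The new ingredients are a digit-by-digit construction of the fluctuating rows and a spectral comparison that loses almost nothing at each digit, for any sketch of small dimension.

Section \ref{sec:pre} fixes the setting and states the results. Section \ref{sec:up} gives the algorithm. Section \ref{sec:hide} shows how to hide a row from the measurements, and Section \ref{sec:low} deduces the lower bound. Two proofs are given in the appendix.

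\section{Finite element method preliminaries}\label{sec:pre}

Consider $-\nabla\cdot p\nabla u=f$ in $\Omega\subset\R^d$, $d\in\{2,3\}$, with $u=0$ on the boundary. We discretise it with linear elements $\Omega_1,\dots,\Omega_k$ and $n$ interior nodes. The coefficient is constant on each element and is scaled so that $p\in[1,\kappa]^k$. Let $D_\ell\in\R^{d\times n}$ map nodal values to the gradient on $\Omega_\ell$, let $b\in\R^n$ be the load vector, and let $\Psi\in\R^{n\times\rho}$ have orthonormal columns. The projected system is
\begin{equation}\label{eq:G}
Gr=\Psi^Tb,\qquad G=G(p)=\sum_{\ell=1}^k p_\ell\,|\Omega_\ell|\,(D_\ell\Psi)^T(D_\ell\Psi).
\end{equation}
We call the mesh, the basis and the load together a \emph{model}.

\begin{definition}\label{def:scheme}
A scheme of size $s$ is a matrix $M\in\R^{s\times k}$ together with a measurable reconstruction map applied to $Mp$. The pair may be random and may depend on the model and on $\kappa$, but not on $p$. The scheme is an $\epsilon$-solver if, for every $p\in[1,\kappa]^k$, with probability at least $2/3$ it returns $\hat r$ such that
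$$\|\hat r-r\|_G\le\epsilon\|r\|_G .$$
It is an $\alpha$-preconditioner if, in the same sense, it returns $\hat G$ such that $G\preceq\hat G\preceq\alpha G$.
\end{definition}

A $(1+\epsilon)$-preconditioner gives an $\epsilon$-solver for every load, through $\hat r=\hat G^{-1}\Psi^Tb$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|r\|_G^2=r^TGr$ for the energy. The semidefinite order is $\preceq$, and $\one$ denotes an indicator. The leverage score of $u_i$ in a family of vectors $(u_j)$ is $u_i^T(\sum_ju_ju_j^T)^\dagger u_i$. The scores of a family sum to its rank.

\subsection{The square-root law}

\begin{theorem}\label{thm:up}
For every model, every $\kappa\ge1$ and every $\epsilon\in(0,1)$ there is a $(1+\epsilon)$-preconditioner of size at most
$$\min\Bigl\{C\rho\sqrt\kappa\,\epsilon^{-3}\log^4(2\rho\kappa/\epsilon),\ \tfrac12\rho(\rho+1)\Bigr\},$$
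where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:low}
For every $\eta>0$ and $\alpha\ge1$ there is $\mu_0$ with the following property. Suppose that $\mu:=\min\{\sqrt\kappa,\rho\}\ge\mu_0$. Then there is a model of reduced dimension $\rho$, on a uniform mesh of $(0,1)^d$ with $O(\rho\mu)$ elements, for which every $10^{-6}$-solver and every $\alpha$-preconditioner has size at least
$$\rho\,\mu^{1-\eta}.$$
\end{theorem}

\begin{remark}
Point values of $p$ cannot attain Theorem \ref{thm:up}. Take $\rho$ decoupled unknowns, each with $\lfloor\kappa\rfloor$ identical rows of weight one. For a random half of the unknowns, raise one random weight to $\kappa$. This roughly doubles the corresponding diagonal entries of $G$, and detecting it takes order $\kappa$ readings per unknown.
\end{remark}

\section{Sketching the reduced system}\label{sec:up}

Change the basis so that $G=I$ when $p\equiv1$. Listing the nonzero rows of the matrices $|\Omega_\ell|^{1/2}D_\ell\Psi$ as $a_i^T$ gives
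$$G=\sum_iz_ia_ia_i^T,\qquad \sum_i\|a_i\|^2=\rho,\qquad I\preceq G\preceq\kappa I,$$
where each $z_i$ is a coordinate of $p$. Set
$$\gamma=\frac{\epsilon}{24},\quad L=\log\frac{\rho\kappa}{\gamma},\quad \Lambda=\frac{200L}{\gamma^2},\quad \theta_0=\frac{\sqrt\kappa}{\gamma},\quad W=\lceil200\,\theta_0\Lambda L\rceil .$$

A \emph{batch} of measurements is drawn as follows. Let $U_i$ be independent and uniform on $(0,1)$.
\begin{itemize}
\item If $U_i\le\theta_0\Lambda\|a_i\|^2$, row $i$ is \emph{read}: we measure $z_i$.
\item If $\theta_0\Lambda\|a_i\|^2<U_i\le2\kappa\Lambda\|a_i\|^2$, row $i$ is \emph{hashed}.
\item All other rows are \emph{ignored}.
\end{itemize}
Each hashed row gets an independent random sign $\sigma_i$ and an independent uniform bucket among $W$, as in \cite{CCF}. For each bucket we measure the $\rho$ coordinates of $\sum_j\sigma_jU_j^{-1/2}z_ja_j$, summed over its rows. The choice of signs and buckets is repeated independently $\lceil200L\rceil$ times. None of these functionals depends on $p$.

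A batch is decoded with the help of a matrix $H\succeq G$. Put
$$l_i=a_i^TH^{-1}a_i\le\|a_i\|^2,\qquad \theta_i=\frac{U_i}{\Lambda l_i}.$$
Then $\theta_i>\theta_0$ for hashed rows and $\theta_i>2\kappa$ for ignored rows. Let $\hat z_i=z_i$ for a read row and $\hat z_i=0$ for an ignored row. For a hashed row, multiply the vector of its bucket by $\sigma_iU_i^{1/2}l_i^{-1}a_i^TH^{-1}$, and let $\hat z_i$ be the median of the results over the repetitions. The estimate of $G$ is
\begin{equation}\label{eq:est}
\tilde G=\sum_i\psi_i(\hat z_i)\,a_ia_i^T,\qquad \psi_i(z)=\one_{\{z\ge\theta_i\}}\max\Bigl\{z,\frac1{\Lambda l_i}\Bigr\}.
\end{equation}

\begin{algorithm}
\caption{Sketched solution from non-adaptive measurements}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Offline}: draw $R=1+\lceil\log_4\kappa\rceil$ independent batches
\State \textbf{Input}: the values of all their functionals at $p$
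\State $H\gets\kappa I$
\For{$j=1,\dots,R$}
\State Compute $\tilde G$ from batch $j$ and $H$ by \eqref{eq:est}
\State $H\gets\tilde G+3\gamma H$
\EndFor
\State \textbf{Output}: $\hat G=H$ and $\hat r=\hat G^{-1}\Psi^Tb$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:hash}
Fix $H\succeq G$. With probability at least $1-e^{-12L}$, every hashed row satisfies $|\hat z_i-z_i|\le\gamma\theta_i$.
\end{lemma}

\begin{prop}\label{prop:round}
Fix $H\succeq G$. With probability at least $1-e^{-10L}$,
$$-3\gamma H\preceq\tilde G-G\preceq3\gamma H.$$
\end{prop}

\begin{proof}
Let $z_i^\pm=(1\pm2\gamma)z_i$. On the event of Lemma \ref{lem:hash} we have
\begin{equation}\label{eq:sand}
\psi_i(z_i^-)\le\psi_i(\hat z_i)\le\psi_i(z_i^+)\quad\text{for all }i.
\end{equation}
For read rows this holds because $\psi_i$ is nondecreasing. For ignored rows all three terms vanish. For a hashed row, $z_i^-\ge\theta_i$ implies $\hat z_i\ge z_i^-$, while $\hat z_i\ge\theta_i$ implies $z_i\ge(1-\gamma)\theta_i$ and hence $\hat z_i\le z_i^+$.

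For either sign, consider the independent matrices
$$X_i=\bigl(\psi_i(z_i^\pm)-z_i^\pm\bigr)H^{-1/2}a_ia_i^TH^{-1/2}.$$
If $\Lambda l_iz_i^\pm\ge1$ then $X_i=0$. Otherwise $\Lambda l_i\psi_i(z_i^\pm)$ is a Bernoulli variable of mean $\Lambda l_iz_i^\pm$. Thus $\E X_i=0$, $\|X_i\|\le1/\Lambda$ and $\sum_i\E X_i^2\preceq(2/\Lambda)I$. The matrix Bernstein inequality \cite{Tr} gives
$$\mathbb{P}\Bigl(\Bigl\|\sum_iX_i\Bigr\|>\gamma\Bigr)\le2\rho\exp\Bigl(-\frac{\gamma^2\Lambda}{4+2\gamma/3}\Bigr)\le2\rho e^{-40L}.$$
Together with \eqref{eq:sand} and $G\preceq H$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
The entries of $G$ are linear in $p$, which gives the second bound. For the first, note that $H$ is independent of the batch that it decodes. By Proposition \ref{prop:round}, except with probability $Re^{-10L}<0.1$, every pass of Algorithm \ref{alg} replaces $H$ by a matrix between $G$ and $G+\frac\epsilon4H$. Hence
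$$G\preceq\hat G\preceq\Bigl(\frac1{1-\epsilon/4}+\Bigl(\frac\epsilon4\Bigr)^R\kappa\Bigr)G\preceq(1+\epsilon)G.$$
The expected number of read rows is at most $R\theta_0\Lambda\rho$. We declare failure if there are more than ten times as many, which has probability at most $0.1$. The buckets use $R\lceil200L\rceil W\rho$ measurements. The total is $O(\rho\sqrt\kappa\,\gamma^{-3}L^4)$.
\end{proof}

\section{Hiding a row from the measurements}\label{sec:hide}

Fix an integer $J\ge2$. Let $q$ be a prime and let $K$ be the power of two with $q^{2/J}\le K<2q^{2/J}$. From now on $q$ is sufficiently large in terms of $J$, and $o(1)$ refers to $q\to\infty$ with $J$ fixed, uniformly in all other data.

The \emph{points} are $\cP=\mathbb{F}_q^2$. The \emph{curves} are the graphs of polynomials of degree at most three, and they form a set $\cF$ of size $q^4$. Each curve has $q$ points, and two distinct curves share at most three. For $x\in\R^{\cP}$ and $g\in\cF$ write $x(g)=\sum_{i\in g}x_i$, and let $n_g(x)$ be the number of nonzero coordinates of $x$ on $g$. Put
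$$\cA=\{\pm1,\pm2,\pm4,\dots,\pm K\},\qquad \vartheta=|\cA|^{-77}.$$
Since $|\cA|=O(\log K)$, every fixed power of $1/\vartheta$ is $o(K)$. A \emph{digit} is a random vector $x\in(\cA\cup\{0\})^{\cP}$ with independent coordinates. Each coordinate is zero with probability $1-1/q$ and otherwise uniform on $\cA$.

Draw a uniform curve $e$ and independent digits $x^{(1)},\dots,x^{(J)}$. Starting from $o_0(g)=|e\cap g|$ and $T_0=\cF\setminus\{e\}$, define
\begin{align*}
o_j(g)&=Ko_{j-1}(g)+x^{(j)}(g),\\
T_j&=\{g\in T_{j-1}:\ |o_j(g)|\le1,\ n_g(x^{(j)})\le70\}.
\end{align*}
The vector
\begin{equation}\label{eq:y}
y=\one_e+\sum_{j=1}^JK^{-j}x^{(j)}
\end{equation}
satisfies $y(g)=K^{-J}o_J(g)$. Thus $|y(g)|\le q^{-2}$ on $T_J$, whereas $y(e)$ is typically close to $q$. Large weights on the curves of $T_J$ therefore add little energy in the direction $y$, and a much smaller weight on $e$ adds a great deal. We will show that a short sketch nevertheless confuses the weight of $e$ with fluctuations of the weights on $T_J$.

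\subsection{Simple case: a single digit}

For vectors $u_g$ indexed by curves, write $\Sigma_F=\sum_{g\in F}u_gu_g^T$.

\begin{prop}\label{prop:digit}
There is an absolute constant $C_0\ge1$ with the following property. Let $F\subseteq\cF$ and $s\le q^4$. For $g\in F$ fix integers $o_g\in[-3,3]$ and vectors $u_g\in\R^s$ such that $\Sigma_F\preceq I$ and $\|u_g\|^2\le K^{-C_0}$. Let $x$ be a digit and
$$T=\{g\in F:\ |Ko_g+x(g)|\le1,\ n_g(x)\le70\}.$$
For $h\in\{1,2\}$, the expected number of eigenvalues of $\vartheta K^{2-2h}\Sigma_F-\Sigma_T$ that exceed $K^{-3}$ is at most
$$K^{C_0}q^{-2h}\tr\Sigma_F+e^{-K/2}.$$
\end{prop}

Ignoring $\vartheta$ and the small errors, the case $h=2$ says that no direction shrinks by more than $K^2$ if the trace is well below $q^4$. The reason is that a short sketch responds almost additively when entries are inserted on a curve, and the relations $t+t-2t=0$ then limit the response to linear growth in $t$. The case $h=1$ says that few directions shrink at all, and that none does if the trace is well below $q^2$.

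\subsection{General case: several digits}

We use the following result of Cohen et al.\ \cite[Theorem 2]{CLM}.

\begin{lemma}\label{lem:cohen}
Let $(v_g)$ be a finite family in $\R^s$ and let $\tau>0$. There are numbers $w_g\in[0,1]$, at most $s/\tau$ of them different from one, such that all leverage scores of $(w_gv_g)$ are at most $\tau$.
\end{lemma}

A digit can increase some leverage scores by a factor $K^2$, so Proposition \ref{prop:digit} cannot simply be iterated. However, the affected curves have a small total score. The next digit then leaves their contribution almost intact, and this allows us to scale them down.

\begin{theorem}\label{thm:hide}
Let $C_1=2C_0+4$, and let $(v_g)_{g\in\cF}$ be fixed vectors in a space of dimension $s\le q^4K^{-C_1}$. With probability $1-o(1)$ over $e$ and the digits, there are coefficients $c_g$ such that
$$v_e=\sum_{g\in T_J}c_gv_g,\qquad \|c\|\le q^2/K .$$
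\end{theorem}

\begin{proof}
Put
$$\tau_j=K^{-C_0-3}(8/\vartheta)^j,\qquad N=q^2K^{-C_0-1},\qquad N_j=(4^j-1)N.$$
Then $K^2\tau_j\le K^{-C_0}$ for $j\le J$. Apply Lemma \ref{lem:cohen} with $\tau=\tau_0/2$, let $u_g=w_gv_g$, and work in the span of the $u_g$. The probability that $w_e\ne1$ is at most $2s/(\tau_0q^4)=o(1)$. Assume that $w_e=1$. Then $S_0:=\Sigma_{T_0}\succeq\frac12\Sigma_{\cF}$ is invertible, and $u_g^TS_0^{-1}u_g\le\tau_0$ for every $g$, including $e$.

At each stage we multiply some $u_g$ by $1/K$, using only the randomness revealed so far. With the current vectors, write $S_j=\Sigma_{T_j}$ and $l_j(g)=u_g^TS_j^{-1}u_g$ for $g\in T_j$. We maintain
\begin{equation}\label{eq:inv}
\max_{g}l_j(g)\le K^2\tau_j,\qquad \sum_{g:\,l_j(g)>\tau_j}l_j(g)\le N_j,\qquad S_j\succeq\Bigl(\frac{\vartheta}{2K^2}\Bigr)^jS_0 .
\end{equation}
This holds for $j=0$. Suppose that it holds for some $j<J$. Condition on $e$ and the first $j$ digits, and choose coordinates in which $S_j=I$. Let
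$$X=\{g\in T_j:l_j(g)>\tau_j\},\qquad Y=T_j\setminus X,\qquad T=T_{j+1}.$$
Proposition \ref{prop:digit} applies to $X$ and to $Y$, with $\tr\Sigma_X\le N_j$ and $\tr\Sigma_Y\le s$. By Markov's inequality, the following hold with probability $1-o(1)$:
\begin{itemize}
\item[(a)] $\Sigma_{Y\cap T}\succeq\vartheta K^{-2}\Sigma_Y-K^{-3}I$, by the case $h=2$;
\item[(b)] $\Sigma_{X\cap T}\succeq\vartheta\Sigma_X-K^{-3}I$, by the case $h=1$;
\item[(c)] $\Sigma_{Y\cap T}\succeq\vartheta\Sigma_Y-K^{-3}I$ on a subspace of codimension at most $N$, by the case $h=1$.
\end{itemize}
Indeed, apart from exponentially small terms, the three failure probabilities are at most $K^{C_0-C_1}$, $4^J/K$ and $K^{2C_0+1-C_1}$.

Now divide $u_g$ by $K$ for $g\in X$. Keeping the symbol $\Sigma$ for the vectors before this change, (a) and (b) give
$$S_{j+1}=\Sigma_{Y\cap T}+K^{-2}\Sigma_{X\cap T}\succeq(\vartheta K^{-2}-2K^{-3})I\succeq\frac{\vartheta}{2K^2}I .$$
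All new vectors satisfy $\|u_g\|^2\le\tau_j$. This proves the first and third parts of \eqref{eq:inv} for $j+1$.

For the second part, note that $\Sigma_Y=I-\Sigma_X\succeq\frac12I$ on a subspace of codimension at most $2N_j$. Let $P$ be the spectral projector of $S_{j+1}$ for eigenvalues below $\vartheta/4$. By (c), its rank is at most $N+2N_j$. Moreover,
$$l_{j+1}(g)\le\tfrac12\tau_{j+1}+u_g^TPS_{j+1}^{-1}Pu_g .$$
The last term sums over $g\in T$ to the rank of $P$, and it is at least $\frac12l_{j+1}(g)$ whenever $l_{j+1}(g)>\tau_{j+1}$. These scores therefore sum to at most $2N+4N_j\le N_{j+1}$.

After $J$ stages, \eqref{eq:inv} and $K^{2J}\le4^Jq^4$ give
$$v_e^TS_J^{-1}v_e\le\tau_0(2K^2/\vartheta)^J\le\tau_Jq^4\le q^4K^{-2}.$$
This quantity is the sum of the squared coefficients in $v_e=\sum_{g\in T_J}(u_g^TS_J^{-1}v_e)u_g$. Each $u_g$ is $v_g$ times a number in $[0,1]$, so the theorem follows.
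\end{proof}

\section{The lower bound}\label{sec:low}

Given $\eta$, fix $J\ge2$ with $J>(C_1+1)/\eta$. By Bertrand's postulate, choose a prime $q$ with $\mu/8\le q^2\le\mu/2$. Then $2q^4\le\kappa$, and $B:=\lfloor\rho/(2q^2)\rfloor$ is at least $\rho/(4q^2)$.

\subsection{Assembly of the model}

The reduced system has $B$ decoupled blocks. A block has unknowns $\xi,\xi'\in\R^{\cP}$ and weights $p_g,p_i',p_i''$. Its energy and load are
\begin{equation}\label{eq:Q}
Q=\sum_{g\in\cF}p_g\,\xi(g)^2+q^3\sum_{i\in\cP}\bigl[p_i'(\xi_i'-\xi_i)^2+p_i''(\xi_i')^2\bigr],\qquad \lambda=\sum_{i\in\cP}\xi_i' .
\end{equation}
Each of the remaining $\rho-2q^2B$ unknowns contributes its square to the energy and carries no load. The total energy is positive definite and has the form $\sum_ap_a\zeta_a^2$, with $O(\rho\mu)$ fixed linear forms $\zeta_a$ in the $\rho$ unknowns.

To realise it as \eqref{eq:G}, take a uniform mesh with $O(\rho\mu)$ elements and assign to each form $\zeta_a$ an interior hat function $\phi_a$, so that no two supports share an element. Map the unknowns to the function
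$$u=\sum_a\zeta_a\,\phi_a/\|\nabla\phi_a\|_{L^2}.$$
This map is injective, and we let $\Psi$ be an orthonormal basis for the nodal vectors of its range. If $p=p_a$ on the support of $\phi_a$ and $p=1$ elsewhere, then $\int p|\nabla u|^2=\sum_ap_a\zeta_a^2$. Each $q^{3/2}\xi_i'$ is one of the forms, so a fixed piecewise constant forcing produces the required load. Linear measurements of such coefficients are linear measurements of the $p_a$, up to known constants. The guarantees in Definition \ref{def:scheme} are invariant under a change of basis, so we may work with \eqref{eq:Q}.

We next choose random weights, independently in each block. Draw $e$ and the digits as in Section \ref{sec:hide}, and a uniform bit $\chi$. Set
$$(p_i',p_i'')=(q^4,1)\ \text{ for }i\in e,\qquad (p_i',p_i'')=(1,q^4)\ \text{ for }i\notin e.$$
Call a weight \emph{noisy} if it is drawn independently from the density $2q^{-4}\sin^2(\pi t/q^4)$ on $[q^4,2q^4]$. With probability $1/2$ the block is \emph{idle}, and all its weights $p_g$ are noisy. Otherwise it is \emph{active}. In that case $p_g$ is noisy for $g\in T_J$,
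$$p_e=1+\chi q^2\sqrt K,$$
and $p_g=1$ for the other curves. All weights lie in $[1,\kappa]$.

The \emph{compliance} of a block is $\cC=\sup\lambda^2/Q$. It equals both the load and the energy of the exact solution in that block.

\begin{lemma}\label{lem:comp}
Every block has $\cC\le2q^{-2}$. An active block with $\chi=1$ has $\cC\le2q^{-2}K^{-1/2}$. An active block with $\chi=0$ has $\cC\ge10^{-4}q^{-2}$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
$$|\lambda-\xi(e)|=\Bigl|\sum_{i\in e}(\xi_i'-\xi_i)+\sum_{i\notin e}\xi_i'\Bigr|\le q^{-5/2}\sqrt Q .$$
Adding a fixed polynomial of degree at most three permutes the points, and these maps act transitively on the curves. The vectors $\one_g$ therefore have equal leverage scores, each at most $q^2/q^4$. Hence $\xi(e)^2\le\min\{q^{-2},1/p_e\}\,Q$, which proves both upper bounds.

For $\chi=0$, take $\xi=y$ from \eqref{eq:y}, and let $\xi'$ equal $y$ on $e$ and zero elsewhere. Given $e$, the coordinates of $y-\one_e$ are independent and centred, with variance at most $2/q$. Thus $\lambda=y(e)\ge q/2$ with probability $1-o(1)$. Also $\E\,y(g)^2\le|e\cap g|^2+2$ and $\E\|y\|^2\le3q$. Since $p_g\,y(g)^2\le2$ on $T_J$,
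$$\E Q\le\E\sum_gy(g)^2+2q^4+q^3\E\|y\|^2\le17q^4 .$$
So $Q\le1700q^4$ with probability at least $0.99$, and the last claim follows.
\end{proof}

\subsection{Error analysis}

Let $\nu$ be a uniformly random block, independent of the weights and of the scheme.

\begin{prop}\label{prop:blind}
Suppose that $M$ has $s\le Bq^4K^{-C_1-1}$ rows. Conditionally on block $\nu$ being active, no rule based on $M$, $Mp$ and $\nu$ finds its bit $\chi_\nu$ with probability above $\frac12+o(1)$.
\end{prop}

\begin{proof}
Fix $M$. Let $M_\nu$ consist of its columns for the weights $p_g$ of block $\nu$, and let $M_0$ consist of those columns for all idle blocks other than $\nu$. Choose coordinates on their joint column space so that $M_\nu M_\nu^T+M_0M_0^T=I$, and put $s_\nu=\tr M_\nu M_\nu^T$.

The number $s_\nu$ does not depend on the state of block $\nu$. Its sum over the idle blocks is the sum of the leverage scores of their columns, which is at most $s$. Hence $\E s_\nu\le2s/B$. Let $P$ be the spectral projector of $M_\nu M_\nu^T$ for eigenvalues above $\frac12$. Its rank is at most $2s_\nu$, and so at most $q^4K^{-C_1}$ with probability at least $1-4/K$.

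The matrix $PM_\nu$ is independent of the curve $e$ and the digits of block $\nu$. Let $\delta_e\in\R^{\cF}$ be the coordinate vector of $e$. By Theorem \ref{thm:hide}, with probability $1-o(1)$ there is $c$ supported on $T_J$ with
$$PM_\nu(\delta_e-c)=0,\qquad \|c\|\le q^2/K .$$
The kernel of $P$ is invariant under $M_0M_0^T$, which is at least $\frac12I$ there. Therefore $M_\nu(\delta_e-c)=M_0c'$ for some $c'$ with $\|c'\|\le\sqrt2\,(1+\|c\|)$.

Condition on everything except $\chi_\nu$ and the noisy weights. Changing $\chi_\nu$ from $0$ to $1$ has the same effect on $Mp$ as translating the noisy weights by
$$v=q^2\sqrt K\,(c,c'),\qquad \|v\|\le4q^4/\sqrt K .$$
Let $\psi$ be the square root of their joint density. It is a product of compactly supported $H^1$ functions, so its partial derivatives are orthogonal in $L^2$. Each has norm $\pi q^{-4}$. The total variation distance caused by the translation is thus at most
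$$\|\psi-\psi(\cdot-v)\|_{L^2}\le\pi q^{-4}\|v\|\le4\pi/\sqrt K=o(1).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We show that either kind of scheme finds $\chi_\nu$ with probability above $0.6$, conditionally on $\nu$ being active. Write $\lambda_\nu$ for the load vector of block $\nu$, so that $\cC_\nu=\lambda_\nu^TG^{-1}\lambda_\nu=\lambda_\nu^Tr$.

When an $\alpha$-preconditioner succeeds, $\lambda_\nu^T\hat G^{-1}\lambda_\nu$ lies in $[\cC_\nu/\alpha,\cC_\nu]$. Once $\sqrt K>2\cdot10^4\alpha$, Lemma \ref{lem:comp} shows that this reveals $\chi_\nu$ with probability at least $2/3-0.02$.

When an $\epsilon$-solver succeeds, the Cauchy--Schwarz inequality in each block and Lemma \ref{lem:comp} give
$$\sum_{j=1}^B|\lambda_j^T\hat r-\cC_j|^2\le2q^{-2}\|\hat r-r\|_G^2\le4\epsilon^2Bq^{-4}.$$
For $\epsilon=10^{-6}$, at most a fraction $0.0064$ of the blocks have an error above $\frac14\,10^{-4}q^{-2}$. Guess that $\chi_\nu=0$ exactly when $\lambda_\nu^T\hat r\ge\frac12\,10^{-4}q^{-2}$. Since $\nu$ is active with probability $1/2$, the guess is right with conditional probability at least $2/3-0.0128-0.02>0.6$.

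In both cases Proposition \ref{prop:blind} forces
$$s>Bq^4K^{-C_1-1}\ge\frac{\rho\mu}{32}\,\bigl(2\mu^{1/J}\bigr)^{-C_1-1}\ge\rho\mu^{1-\eta}$$
for all sufficiently large $\mu$.
\end{proof}

\section{Conclusions}

No linear rule fixed offline attains the contrast-independent size of leverage score sampling for all projected FEM systems. The price is a factor $\sqrt\kappa$, compared with $\kappa$ for point sampling, until the size reaches that of exact assembly at $\kappa\approx\rho^2$.

The law counts measurements rather than arithmetic operations: the functionals in Algorithm \ref{alg} may involve about $\rho\kappa$ elements. It is also a worst case over bases. The basis in Theorem \ref{thm:low} is constructed for the purpose, and particular bases, such as the Laplacian eigenvectors used in \cite{WKP}, may need fewer measurements. We have not optimised the constants or the dependence on $\epsilon$, and we do not know whether the loss $\mu^\eta$ can be reduced to a logarithm.

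\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
Fix $i$ and condition on a value of $U_i$ for which row $i$ is hashed. Put $\pi_j=z_j(a_j^TH^{-1}a_i)^2/l_i$. Since $G\preceq H$, we have $\sum_j\pi_j\le1$. The variable
$$Y=\sum_{j\ne i}\one_{\{j\text{ hashed}\}}\min\{1,\pi_j/U_j\}$$
is a sum of independent terms in $[0,1]$. As $\E[\one_{\{j\text{ hashed}\}}/U_j]\le\log(2\kappa)\le L$, its mean is at most $L$. By the Chernoff bound, $Y\le20L$ except with probability $e^{-18L}$.

Fix such values of the $U_j$ and consider one repetition. Some hashed row $j\neq i$ with $\pi_j>U_j$ shares the bucket of $i$ with probability at most $Y/W\le1/8$. Any other row $j$ in the bucket adds to the estimate a term with an independent sign and with square
$$\frac{U_i\,z_j^2(a_j^TH^{-1}a_i)^2}{l_i^2\,U_j}\le\kappa\Lambda\theta_i\,\frac{\pi_j}{U_j}.$$
The sum of these terms has variance at most
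$$\kappa\Lambda\theta_iY/W\le\gamma^2\theta_0\theta_i/10\le\gamma^2\theta_i^2/10 .$$
So one repetition has error at most $\gamma\theta_i$ with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $e^{-25L}$. The expected number of hashed rows is at most $2\kappa\Lambda\rho$. Summing over $i$ bounds the failure probability by $4\kappa\Lambda\rho\,e^{-18L}\le e^{-12L}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:digit}]
Write $\tau=K^{-C_0}$ and $Z=\vartheta K^{2-2h}\Sigma_F-\Sigma_T$, so that $\|Z\|\le1$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

We use the Hoeffding decomposition $\Phi=\sum_{S\subseteq\cP}\Phi_S$ of a function of independent coordinates \cite[Chapter 8]{OD}. Its components are orthogonal, and $\Phi_S$ depends only on the coordinates in $S$ and has mean zero in each of them.

\medskip\noindent\emph{Step 1: a test matrix.}
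Let
$$\varphi(t)=\min\{1,e^{K^4(t-K^{-3})}\},\qquad \Phi=\varphi(Z),\qquad \cN=\E\|\Phi\|_F^2 .$$
The expected number of eigenvalues above $K^{-3}$ is at most $\cN$. We first bound the dependence of $\Phi$ on $x$ by a trace chain rule, as in \cite{HT}. We have $|\varphi(t)-\varphi(t')|\le K^4|t-t'|\max\{\varphi(t),\varphi(t')\}$. Expanding in the eigenbases of two symmetric matrices gives
\begin{equation}\label{eq:chain}
\|\varphi(Z)-\varphi(Z')\|_F^2\le K^8\tr\bigl[(Z-Z')^2\bigl(\varphi(Z)^2+\varphi(Z')^2\bigr)\bigr].
\end{equation}

Let $x^i$ be $x$ with coordinate $i$ resampled, and let $\beta_{g,i}$ be the resulting change in $\one_{\{g\in T\}}$. Since $\Sigma_F\preceq I$,
$$(Z(x)-Z(x^i))^2\preceq\sum_g\beta_{g,i}^2u_gu_g^T .$$
Now $\beta_{g,i}\ne0$ requires that $n_g(x)\le71$, that $i\in g$, and that coordinate $i$ changes. A zero coordinate changes with probability $1/q$, so $\sum_i\E[\beta_{g,i}^2\mid x]\le72$. By \eqref{eq:chain} and the exchangeability of $x$ and $x^i$,
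$$\sum_S|S|\,\E\|\Phi_S\|_F^2=\frac12\sum_i\E\|\Phi(x)-\Phi(x^i)\|_F^2\le72K^8\cN .$$

Put $\delta=K^{-16}$. Obtain $x'$ from $x$ by resampling each coordinate independently with probability $\delta$, and let
$$\tilde\Phi(x)=\E[\Phi(x')\mid x]=\sum_S(1-\delta)^{|S|}\Phi_S(x).$$
Since $(1-(1-\delta)^{|S|})^2\le\delta|S|$, we get $\E\|\Phi-\tilde\Phi\|_F^2\le72K^{-8}\cN$. Replacing $\Phi$ by $\tilde\Phi$ therefore changes $\E\tr(\Phi Z\Phi)$ by at most $17K^{-4}\cN$. On $[-1,1]$ we have $t\varphi(t)^2\ge\frac12K^{-3}\varphi(t)^2-2e^{-K}$. Consequently
\begin{equation}\label{eq:lower}
\E\tr(\tilde\Phi Z\tilde\Phi)\ge\tfrac14K^{-3}\cN-2q^4e^{-K}.
\end{equation}
We now bound the left side from above in terms of the row vectors $c_g(x)=u_g^T\tilde\Phi(x)$.

\medskip\noindent\emph{Step 2: light curves carry half of the mass.}
Call $g\in F$ \emph{light} if $n_g(x)\le32$. Write $c_g=c_g'+c_g''$, where $c_g'$ collects the components with $|S\cap g|\le3$. Four points lie on at most one curve, so
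$$\sum_g\E\|c_g''\|^2\le\tau\sum_S|S|^4(1-\delta)^{2|S|}\,\E\|\Phi_S\|_F^2\le\tau\delta^{-4}\cN .$$
If $\E_i$ averages over coordinate $i$, then
$$\E\bigl[n_g\|c_g'\|^2\bigr]\le\sum_{i\in g}\Bigl(\frac2q\,\E\|\E_ic_g'\|^2+2\,\E\|c_g'-\E_ic_g'\|^2\Bigr)\le8\,\E\|c_g'\|^2 .$$
Hence $\E[\one_{\{n_g>32\}}\|c_g\|^2]\le\frac12\E\|c_g\|^2+2\E\|c_g''\|^2$, and
\begin{equation}\label{eq:light}
\E\sum_{g\in F}\|c_g\|^2\le2\,\E\sum_{g\text{ light}}\|c_g\|^2+4\tau\delta^{-4}\cN .
\end{equation}

\medskip\noindent\emph{Step 3: averaged differences are small.}
Fix $x$, and call a point $i$ \emph{empty} if $x_i=0$. Fix a list $\bt\in\cA^m$ with $1\le m\le38$. For a tuple $\bi$ of $m$ distinct empty points, define the mixed difference
$$\Delta_{\bi,\bt}=\sum_{U\subseteq\{1,\dots,m\}}(-1)^{m-|U|}\,\tilde\Phi\Bigl(x+\sum_{a\in U}t_a\one_{\{i_a\}}\Bigr).$$
Stack the matrices $q^{-m/2}\Delta_{\bi,\bt}$ over all $\bi$ into a tall matrix $Y$. We claim that
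\begin{equation}\label{eq:bessel}
Y^TY\preceq m!\,(2|\cA|/\delta)^m\,\E[\Phi(x')^2\mid x].
\end{equation}

To see this, fix a vector $v$ and take the Hoeffding decomposition of $\Gamma=\Phi(x')v$ under the conditional law of $x'$ given $x$. Changing an empty coordinate of $x$ to $t$ moves mass $1-\delta$ from $0$ to $t$ in the law of that coordinate of $x'$. So $\Delta_{\bi,\bt}v$ is $(1-\delta)^m$ times the corresponding mixed difference of $\Gamma_S$, where $S=\{i_1,\dots,i_m\}$. All other components vanish on averaging or on differencing. This difference involves $2^m$ configurations on $S$, each of conditional probability at least $(\delta/(q|\cA|))^m$. By the Cauchy--Schwarz inequality,
$$\|\Delta_{\bi,\bt}v\|^2\le(2q|\cA|/\delta)^m\,\E[\|\Gamma_S\|^2\mid x].$$
Summing over $\bi$ proves \eqref{eq:bessel}. In particular $\|Y\|^2\le K^C$ for every $x$, and $\E\|Y\|_F^2\le K^C\cN$.

For light $g$, let $d_{g,\bt}$ be the average of $u_g^T\Delta_{\bi,\bt}$ over the tuples of distinct empty points of $g$. There are at least $q^m/2$ such tuples. Thus $d_{g,\bt}=(\omega_g\otimes u_g)^TY$, where $\omega_g$ is constant on these tuples and zero elsewhere, and
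$$\|\omega_g\|^2\le2,\qquad 0\le\omega_g^T\omega_{g'}\le4(3/q)^m\quad(g\ne g').$$
Let $V$ have the rows $(\omega_g\otimes u_g)^T$. The diagonal entries of $VV^T$ are at most $2\tau$. Since $\sum_{g,g'}(u_g^Tu_{g'})^2\le\tr\Sigma_F$, its off-diagonal part has Frobenius norm at most $Cq^{-m}\sqrt{\tr\Sigma_F}$. By Weyl's inequality, $V^TV\preceq2\tau I+O$ for a symmetric matrix $O$ obeying the same Frobenius bound. Hence
$$\|VY\|_F^2\le2\tau\|Y\|_F^2+\|O\|_F\,\|Y\|\,\|Y\|_F .$$
Let $R_g$ be the maximum of $\|d_{g,\bt}\|$ over all lists of length between $h$ and $38$. Taking expectations and summing over these lists gives
\begin{equation}\label{eq:R}
\E\sum_{g\text{ light}}R_g^2\le K^C\Bigl(\tau\cN+q^{-h}\sqrt{\cN\tr\Sigma_F}\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: moving a light curve into $T$.}
Let $g$ be light and let $\bt$ be a list of length $m\le38$, possibly empty. Let $\bar c_{g,\bt}$ be the average of $c_g(x+\sum_at_a\one_{\{i_a\}})$ over the tuples of distinct empty points of $g$. A subtuple of a uniform tuple is uniform, so inclusion--exclusion gives
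\begin{equation}\label{eq:taylor}
\bar c_{g,\bt}=c_g(x)+\sum_{\emptyset\ne U\subseteq\{1,\dots,m\}}d_{g,\bt_U},
\end{equation}
where $\bt_U$ is the sublist indexed by $U$. Call $\bt$ \emph{admissible} if $|Ko_g+x(g)+\sum_at_a|\le1$. Inserting an admissible list puts $g$ in $T$. Let $E_g$ be the maximum of $\|\bar c_{g,\bt}\|$ over admissible lists.

For fixed $\bt$ and $\bi$, the insertion is injective and divides the probability of a configuration by at most $(q|\cA|)^m$. A configuration with $g\in T$ arises from at most $70^m$ tuples. By Jensen's inequality,
$$\E\bigl[\one_{\{g\text{ light},\ \bt\text{ admissible}\}}\|\bar c_{g,\bt}\|^2\bigr]\le2(70|\cA|)^m\,\E\bigl[\one_{\{g\in T\}}\|c_g\|^2\bigr].$$
Summing over $\bt$ and $g$ gives
\begin{equation}\label{eq:E}
\E\sum_{g\text{ light}}E_g^2\le C|\cA|^{76}\,\E\sum_{g\in T}\|c_g\|^2 .
\end{equation}

We next show that every light curve satisfies
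\begin{equation}\label{eq:point}
\|c_g(x)\|\le CK^{h-1}(E_g+R_g).
\end{equation}
Let $\bt^0$ list the negatives of the nonzero entries of $x$ on $g$, followed by $|o_g|$ copies of $-\operatorname{sign}(o_g)K$. It has length at most $35$ and cancels $Ko_g+x(g)$ exactly. For $h=1$, \eqref{eq:point} follows from \eqref{eq:taylor} with $\bt=\bt^0$.

For $h=2$, write $d_t=d_{g,(t)}$ and $\varepsilon=E_g+2^{38}R_g$. By \eqref{eq:taylor}, every admissible list satisfies
$$\Bigl\|c_g(x)+\sum_ad_{t_a}\Bigr\|\le\varepsilon .$$
The list $\bt^0$ remains admissible if we append $(1)$, $(-1)$, or $(t,t,-2t)$ with $t,2t\in\cA$. Comparing with $\bt^0$ gives
$$\|d_{\pm1}\|\le2\varepsilon,\qquad \|2d_t+d_{-2t}\|\le2\varepsilon .$$
By induction, $\|d_t\|\le(4|t|-2)\varepsilon$ for all $t\in\cA$. Using $\bt^0$ once more gives $\|c_g(x)\|\le141K\varepsilon$, which proves \eqref{eq:point}.

\medskip\noindent\emph{Step 5: conclusion.}
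Combining \eqref{eq:light}, \eqref{eq:point}, \eqref{eq:E} and \eqref{eq:R}, we find
$$\E\sum_{g\in F}\|c_g\|^2\le C|\cA|^{76}K^{2h-2}\,\E\sum_{g\in T}\|c_g\|^2+K^C\Bigl(\tau\cN+q^{-h}\sqrt{\cN\tr\Sigma_F}\Bigr).$$
For large $q$ we have $C|\cA|^{76}\le1/\vartheta$. Multiply by $\vartheta K^{2-2h}$ and compare with \eqref{eq:lower}. For an absolute constant $C'$ this yields
$$\tfrac14K^{-3}\cN\le K^{C'}\Bigl(\tau\cN+q^{-h}\sqrt{\cN\tr\Sigma_F}\Bigr)+2q^4e^{-K}.$$
Choose $C_0=2C'+7$. The term containing $\tau$ is at most $K^{-3}\cN/16$. The term containing the square root is at most $K^{-3}\cN/16+4K^{2C'+3}q^{-2h}\tr\Sigma_F$. Therefore
$$\cN\le32K^{2C'+6}q^{-2h}\tr\Sigma_F+16K^3q^4e^{-K}\le K^{C_0}q^{-2h}\tr\Sigma_F+e^{-K/2}.\qedhere$$
\end{proof}

\end{document}
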